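# Community Detection Below the Kesten–Stigum Threshold with Graph Neural Networks: A Cubic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained graph neural networks (GNNs) have been observed to outperform belief propagation on small stochastic block models below the Kesten–Stigum threshold. We determine what remains possible as the graph grows, at constant average degree and for networks of arbitrary fixed depth and width. With $q\ge5$ communities and signal-to-noise ratio $1-\varepsilon$, the best probability of detecting the communities on $n$ nodes decays like $e^{-n\mathcal I}$, where
$$\mathcal I=(1+o(1))\,\frac{q-1}{24\,(q^2-6q+6)}\,\varepsilon^3\qquad(\varepsilon\to0).$$
The constant does not depend on the degree or on whether the model is assortative, and planted coloring is included. The impossibility half holds even when the weights are fitted to the true labels of the test graph. The exponent is approached by networks on the non-backtracking line graph. The proof extends density evolution to exponentially unlikely graphs, on which the messages entering a node need not be independent.

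## 1 Introduction

The sparse stochastic block model (SBM) is the standard example of a computational-to-statistical gap. Above the Kesten–Stigum threshold its communities can be detected efficiently (Bordenave et al., 2018; Abbe & Sandon, 2018). Below it, exhaustive search may still succeed, but belief propagation (BP) is predicted to fail, as is every efficient algorithm (Decelle et al., 2011).

Chen, Li & Bruna (2019) proposed to probe this gap by learning. They trained GNNs and line graph neural networks (LGNNs) on a 5-class model below the threshold, and obtained higher overlap than BP on 400 nodes. They noted that the gain might be a finite-size effect and left its asymptotics open.

A theorem saying only that the overlap tends to zero does not tell us how to read such an experiment. A fixed-depth network without side information fails in that sense on both sides of the threshold, because it cannot break the symmetry between labels. What distinguishes the two sides is how unlikely success is. Above the threshold it suffices to guess an arbitrarily small fraction of the labels (Kanade et al., 2016), so the exponential rate of the success probability can be made arbitrarily small. In this work we show that below the threshold the rate is bounded away from zero, uniformly over architectures, and we compute it to leading order.

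**Summary of main contributions:**

- We prove that no GNN of fixed depth succeeds with exponent smaller than $\frac{q-1}{24(q^2-6q+6)}\varepsilon^3(1-o(1))$, however it is trained.
- We construct line graph networks that attain this exponent.
- We deduce that everywhere below the threshold, success requires exponentially many restarts, at a rate bounded below independently of depth and width.
- We derive a density evolution equation for atypical graphs, in which the entire effect of the large deviation is the drift of one martingale.

## 2 Problem setup

Fix $q\ge5$ and $\lambda\in[-\frac1{q-1},1)\setminus\{0\}$. Let $x_1,\dots,x_q\in\mathbb R^{q-1}$ satisfy $\langle x_a,x_{a'}\rangle=q\mathbf 1_{a=a'}-1$. A uniformly chosen $x$ among them has mean $0$ and covariance $I$.

The labels $\sigma_v$ are independent and uniform in $[q]$, and we write $X_v=x_{\sigma_v}$. Each pair of nodes is joined independently with probability $\frac dn(1+\lambda\langle X_u,X_v\rangle)$. The signal-to-noise ratio is
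$$\kappa=d\lambda^2=1-\varepsilon .$$
We vary $\varepsilon$ by varying $d$. The case $\lambda=-\frac1{q-1}$ is planted coloring. The *overlap* of a labeling is $(\mathrm{acc}-\frac1q)/(1-\frac1q)$, where the accuracy is maximized over permutations of $[q]$.

Nodes and directed edges may carry i.i.d. random features from finite alphabets. A labeling is *$r$-local* if nodes with isomorphic featured $r$-neighborhoods receive the same label.

The output of a GNN or LGNN of fixed depth is $r$-local for some $r$. This remains true with power graph adjacencies, attention, instance normalization and global readouts. It also remains true if the weights depend on the graph and its true labels.

Let $p_n$ be the probability that *some* $r$-local labeling has overlap at least $\omega$. We study
$$\mathcal I(\varepsilon,\omega)=\inf_{r,\ \text{feature laws}}\ \liminf_{n\to\infty}\,-\tfrac1n\log p_n .$$

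## 3 Related works

The failure of BP below the threshold with a small amount of independent side information follows from robust reconstruction on trees (Janson & Mossel, 2004). See also Kanade et al. (2016) and El Alaoui & Montanari (2021). Gamarnik (2023) and Baranwal (2026) use locality to study the limits of GNNs. These results concern typical neighborhoods.

Low-degree lower bounds (Sohn & Wein, 2025; Fu et al., 2026) control the mean squared error of polynomial estimators. For dense matrices, Montanari & Wu (2022) identify the optimal first-order method, and Simchowitz et al. (2018) bound the success probability of matrix-vector algorithms. None of these works gives an exponent for the sparse model.

Our starting point is the entropy of local statistics of sparse random graphs (Bowen, 2010; Bordenave & Caputo, 2015; Backhausz et al., 2022), of which Lemma 4.1 is a round-by-round form. At each depth this theory yields a variational problem, whose dimension grows very rapidly with the depth. Our contribution is to solve these problems near the threshold, uniformly in the depth.

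The quadratic term of ordinary density evolution, and the resulting role of $q\ge5$, are due to Sly (2011) and Ricci-Tersenghi et al. (2019). Our construction accumulates information in many small steps, in the spirit of Montanari (2019).

## 4 Message passing on atypical graphs

### 4.1 Systems and their cost

Every local algorithm is dominated by the following protocol. Each edge has a *mark*, consisting of its features and a random orientation. In round $t$, each node sends along each edge one *symbol*, which describes everything it knew after round $t-1$, with that edge distinguished. Within a round, the symbols that follow the orientation are delivered first. The *transcript* of an edge is its mark together with the symbols sent on it.

The *star* of a node $o$ consists of its label, its feature, and the label and transcript of each neighbor $i$. A *system* is a finitely supported law $Q$ of stars, in which $o$ follows the protocol and the edge measure
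$$\mu(f)=\mathbb E_Q\sum_i f(i\to o)$$
is invariant under edge reversal. The empirical law of the stars of any graph is a system.

The *box* of $Q$ is the family of conditional laws, under $\mu$, of each symbol sent by the tail of an edge, given both endpoint labels and the transcript so far.

Let $P_0$ be the Poisson law of the initial star in the SBM. The *honest* law $P$ draws an initial star from $P_0$ and lets $o$ run the protocol against independent copies of the box. With $Q_0$ the initial marginal of $Q$, put
$$I_1(Q)=\mathrm{KL}(Q\|P)-\mathrm{KL}(Q_0\|P_0).$$
Any system can be prolonged by honest rounds without changing $I_1$, and we do so whenever needed.

Our construction also uses *hints*. A hint is a node feature with likelihood ratio $1+\langle b_0,X_o\rangle$, where $b_0$ is a centered function of the feature and $|b_0|^2=s_0$. Hints are included in $P_0$. The model of Section 2 has $s_0=0$.

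**Lemma 4.1.** *There is a cost $I=I_0+I_1$, where $I_0(Q)\asymp\mathrm{KL}(Q_0\|P_0)$ whenever either side is small, with the following properties.*

*(a) $\liminf-\frac1n\log p_n$ is at least the infimum of $I$ over systems in which $o$ can guess its label after round $r$ with probability at least $\frac1q+\frac\omega4$.*

*(b) For every system $Q$, the empirical law of the stars is within $o(1)$ of $Q$ with probability at least $e^{-nI(Q)-o(n)}$.*

### 4.2 Density evolution with a drift

Let $\psi(a,a')=q^{-2}(1+\lambda\langle x_a,x_{a'}\rangle)$ be the prior law of the labels of an edge. Let $\beta^t$ be the posterior obtained from $\psi$ by using only the box likelihood of the tail's symbols up to round $t$. The *message* $b^t$ is the mean of $X_{\rm head}$ under $\beta^t$. On a typical graph this is the BP message. Define
$$A_t=\mu\big(b^t(b^t)^{\top}\big),\qquad V_t=\operatorname{tr}A_t,\qquad \Gamma(A)=\tfrac12\big(\mathbb E(x^\top Ax)^2-3\operatorname{tr}A^2\big).$$

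In the next statement, $s$ is the amount of information and $\rho$ is the relative precision. We write $f\lessapprox g$ for $f\le\zeta^{-o(1)}g$.

**Proposition 4.2.** *Fix $C_0$, let $\zeta\to0$, and put $\Lambda=\log(1/\zeta)$. Suppose that*
$$\zeta^3\le s\le\rho\le\zeta^{1/3},\qquad s_0\le\min(\rho s,\rho^3),\qquad \mathrm{KL}(Q\|P)\le c:=\rho^2s\,e^{\Lambda^{0.87}}.$$
*There are numbers $U_t$ and a $P$-martingale $N_t$, with $N_0=0$ and $|N_t|\lessapprox\sqrt s$, such that whenever $V_t\le C_0s$,*
$$U_{t+1}=\kappa\big(U_t+\Gamma(A_t)+s_0\big)+2\,\mathbb E_QN_t+o(\rho s),\tag{1}$$
$$U_u=V_u+o(s),\qquad \mathbb E_PN_u^2=(1+O(\varepsilon))V_u+o(s)\qquad(u\le t+1).\tag{2}$$
*The errors are uniform in $Q$, $t$, the feature laws and all small $\varepsilon\ge0$.*

## 5 Success probability below the threshold

**Theorem 5.1.** *For $q\ge5$ and $\lambda$ as above, there is $\omega_0>0$ such that for every $\omega\in(0,\omega_0]$,*
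$$\lim_{\varepsilon\downarrow0}\frac{\mathcal I(\varepsilon,\omega)}{\varepsilon^3}=\frac{q-1}{24\,(q^2-6q+6)} .$$
*This value is approached by line graph networks with random input features, whose depth, width and weights do not depend on $n$ or on the graph.*

**Corollary 5.2.** *For every $\varepsilon\in(0,1)$ and $\omega>0$, we have $\mathcal I(\varepsilon,\omega)>0$. If the features are drawn $e^{\gamma n}$ times with $\gamma<\mathcal I(\varepsilon,\omega)$, then with high probability no draw admits an $r$-local labeling of overlap $\omega$, for any fixed $r$.*

*Proof.* An extra edge feature lets an algorithm delete edges independently, so $\mathcal I$ is nondecreasing in $\varepsilon$. It is also nondecreasing in $\omega$. Apply Theorem 5.1 and a union bound. ∎

The strategy for the theorem is as follows. Put
$$\alpha=\frac{q^2-6q+6}{2(q-1)},\qquad s_*=\frac{\varepsilon}{2\alpha}.$$
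We show that $\Gamma(A)\le\alpha(\operatorname{tr}A)^2$, with equality when the messages separate one community from the rest. By (1), passing the level $U=u$ requires a drift $2\mathbb E_QN\ge\varepsilon u-\alpha u^2$. By (2), $N$ has variance $u$ at that moment. The cheapest such drift costs
$$\frac12\int_0^{s_*}\Big(\frac{\varepsilon-2\alpha u}2\Big)^2du=\frac{\varepsilon^3}{48\alpha},$$
which is the stated value.

The main difficulty lies in (1). A large deviation could concentrate information in clusters, where BP is strongly nonlinear, or correlate the strengths of neighboring messages. We exclude the first possibility by a sparsity argument, and the second by a contraction of the non-backtracking operator.

## 6 The 5-class experiment

The experiment of Chen, Li & Bruna (2019) has $n=400$, $q=5$, $\lambda=-\frac14$ and $d=14.4$, so $\varepsilon=0.1$. For $q=5$ the leading term of $n\mathcal I$ is $n\varepsilon^3/6$. It equals about $0.07$ in their experiment and reaches $1$ only at $n=6000$. This extrapolates an asymptotic formula and is not a finite-size guarantee. It suggests that the experiment took place well below the size at which the barrier is felt.

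## 7 Conclusions

Fixed-depth GNNs cross the Kesten–Stigum threshold only with exponentially small probability, and near the threshold the exponent follows a cubic law that depends only on $q$.

Our probabilities are over the graph as well as the features, so the construction is not an algorithm for typical graphs. We also do not show that gradient descent finds the optimal networks. The exponent far from the threshold remains open, as does the case of depth of order $\log n$.

## A Proof of Theorem 5.1

We prove Lemma 4.1 in A.1, Proposition 4.2 in A.2–A.5, and the theorem in A.6–A.7. The standard facts (H1), (H2) and (M) are stated in Appendix B.

### A.1 Proof of Lemma 4.1

The first-moment method shows that, except with probability smaller than every exponential in $n$:

- there are $o(n)$ disjoint cycles of any bounded length;
- every set of $o(n)$ nodes meets $o(n)$ edges.

Let $D_n\to\infty$ slowly, and delete the set $S$ of edges at nodes of degree above $D_n$. If $|S|=m$, then $S$ is covered by $u\le2m/D_n$ nodes. Summing over all possible $S$,
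$$\sum_S\Big(\frac{C\sqrt{D_n}}n\Big)^{|S|}\le\sum_u\binom nu\sum_{m\ge uD_n/2}\frac{(C\sqrt{D_n}\,u)^m}{m!}=e^{o(n)} .$$
So the deletion raises the probability of any graph by at most $e^{o(n)}$. It also changes only $o(n)$ of the $r$-neighborhoods, with the same kind of exception as above.

At a further cost of $e^{o(n)}$ we may use Poisson edge multiplicities. There are $e^{o(n)}$ possible empirical laws, and an acyclic $r$-neighborhood is known to its center after round $r$. It therefore suffices to compute the probability of one empirical law, which we do by the method of types.

The initial stars arise from three experiments: drawing the labels, drawing the number of edges of each kind, and placing the half-edges and features. Let $J_1,J_2,J_3$ be their relative entropy rates, and put $I_0=J_1+J_2+J_3$.

Let $\hat P$ be $P_0$ with the empirical label frequencies in place of the uniform ones. The chain rule gives $\mathrm{KL}(Q_0\|\hat P)=2J_2+J_3$. For small $J_1$, the Rényi divergence $D_2$ between $\hat P$ and $P_0$ is $O(J_1)$ in both directions. The inequality $\mathrm{KL}(Q\|R)\le2\mathrm{KL}(Q\|R')+D_2(R'\|R)$ now gives $I_0\asymp\mathrm{KL}(Q_0\|P_0)$.

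Given all stars so far, the matching of half-edges is uniform among those that respect labels and transcripts. In the next half-round, the receiving half-edges of each type therefore get a uniform rearrangement of the symbols sent to that type. Up to $e^{o(n)}$, each rearrangement has probability equal to the product of its box probabilities. The number of rearrangements giving a prescribed new law is $e^{nH(\text{new}\mid\text{old})+o(n)}$.

Multiplying over half-rounds gives $e^{-nI_1+o(n)}$, which proves (a). Rounding the counts affects $o(n)$ stars, which gives (b). ∎

### A.2 Trees of boxes

**Notation.** In A.2–A.5, $L$ denotes $\Lambda^{O(1)}$ and $\Xi$ denotes $e^{O(\Lambda^{0.87})}$, with values that may change from line to line. Put
$$l=\lceil\Lambda^{1/5}\rceil,\qquad k=\lceil\Lambda^{1/2}\rceil,\qquad K=\lceil\Lambda^{0.9}\rceil,\qquad\theta^2=s\,e^{\Lambda^{0.86}}.$$
Then $L^k\le\Xi$, $L^K\lessapprox1$ and $\Xi d^{-K/2}\to0$. Any quantity $\lessapprox\rho^{3/2}s$ is $o(\rho s)$. Examples are $c$, $s\sqrt c$, $\sqrt{c\rho s}$ and $\theta^5$.

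For an edge function $f$, let $\check f$ be its value on the reversed edge, and let $\|f\|$ be its $L^2(\mu)$ norm. The truncated non-backtracking operator is
$$(Bf)(o\to i)=\mathbf 1_{\deg o\le\Lambda}\sum_{j\ne i}f(j\to o).$$
If $f$ is a function of the transcript, then so is $Bf$, one round later.

Let $\mathcal T_{j,j'}$ be a directed edge with $j$ generations of interior nodes on the tail side and $j'$ on the head side. Its boundary edges point inward. We put three laws on it.

- Under $Q$, the central edge has the normalized law $\mu$, and stars are attached recursively according to their conditional law given an edge.
- Under $P$, the tree is Poisson Galton–Watson with broadcast labels. Interior nodes follow the protocol, and the boundary edges are independent boxes.
- Under the *null* law $P^0$ there are no labels. Features follow their marginal law, and each box uses its kernel averaged over its current $\beta$.

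We reveal boundary symbols one at a time. Under $P^0$, the processes $\beta$ on different boundary edges are then martingales that never move together. On $\mathcal T_{0,0}$, where two boxes face each other, we write $\mu'$ and $\mu^0$ for $dP$ and $dP^0$.

**Lemma A.1.** *For $j,j'\le K+1$, on $\mathcal T_{j,j'}$ we have $H^2(Q,P)\le L^{j+j'+1}c$. The same bound holds for the probability that some interior degree exceeds $\Lambda$.*

*Proof.* The entropy inequality and the Poisson tail give $\mathbb E_Q[\deg o;\deg o>\Lambda]\le Cc$. Hence the degree-biased star laws, which are the laws on $\mathcal T_{1,0}$, are within $H^2\le Lc$. The laws $\mu$ and $\mu'$ differ only in their initial marginals, so the same holds for them.

By reversibility, on the event that interior degrees are at most $\Lambda$, the $Q$-mean of a sum of $f\ge0$ over the boundary is at most $L^{j+j'+1}\mu(f)$. Applied generation by generation, this gives the degree bound.

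An honest node with boxes behind it is itself a box. Let $\chi$ be the sum, along a transcript, of the squared Hellinger distances between its kernels and the original ones. The case $\mathcal T_{1,0}$ and (H2) give $\mu(1\wedge\chi)\le Lc$.

Suppose the distance on $\mathcal T_{j,j'}$ is $H$, and replace the boundary boxes on one side by these composite boxes. By (H2) and (H1), this moves $P$ by at most $CH+L^{j+j'+1}\sqrt c$. Revealing the new stars given their edges adds at most $L^{j+j'+1}\sqrt c$. Induction finishes the proof. ∎

We use Lemma A.1 and (H1) from now on to discard large degrees and to pass between $Q$ and $P$.

Let $m^t$ be the $\mu$-posterior of the two labels given the transcript, minus $\psi$. Put $\Phi(y)=\mu\big((|m^t|-\sqrt y)_+^2\big)$. Let $v$ be the clock of $\beta$ up to round $t$ (see (M)), computed with the averaged kernels and capped at $\Lambda^2$. Let $\beta^*=\sup_{u\le t}|\beta^u-\psi|$. We claim that
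$$\beta^{*2}\le Lv+c\ \text{ outside measure }Lc,\qquad\mu(v\mathbf 1_{v>Ly})\le L(\Phi(y)+c)\quad(y\ge0).\tag{3}$$

For the first claim, run the tail's box with an independent pair of labels drawn from $\psi$. This makes $\beta$ a martingale, and the normalized $\mu'$ is at most $C$ times the resulting law. So (M) applies.

For the second, suppose $|m|$ is below a small constant. Then the ratios of the symbol probabilities to the $\mu$-predictive law are $1+O(|\Delta m|)$. So $|\Delta\beta|\le C|\Delta m|$, and the clock of $\beta$ is at most $C$ times that of $m$.

Now split $m^t$ into a part bounded by $\sqrt y$ and a part of squared norm $\Phi(y)$. Apply (M) to the martingale of the first part. Apply orthogonality and Doob's inequality to that of the second. This proves the claim for small $y$, and for other $y$ it is trivial because of the cap.

The transcript at round $t+1$ is determined by the data on $\mathcal T_{1,1}$ at round $t$. The honest posterior given those data deviates from $\psi$ by at most $C\sum|b|$, summed over boundary messages and hints. Thus
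$$\|m^0\|^2\le Lc,\qquad\|m^{t+1}\|^2\le L(V_t+c+s_0).$$
Together with (3), this has two consequences:

- up to round $K+1$ we have $\mu(v)\lessapprox c+s_0$;
- if $V_t\le C_0s$, then $\|m^{t+1}\|^2$ and $\mu(v)$ at round $t+1$ are at most $Ls$.

We assume $V_t\le C_0s$ from now on, and take $v$, $\beta^*$ and $\Phi$ at round $t+1$.

### A.3 Large messages are rare

By Lemma 4.1(b), $Q$ is realized by random graphs with probability at least $e^{-Ccn}$. On such a graph, $\mu$ is counting measure divided by $n$.

Delete the edges at nodes of degree above $\Lambda$, the edges on cycles of length at most $4k$, and the edges where $B^j1>Ld^j$ for some $j\le k$. Normalized Galton–Watson generation sizes have uniformly exponential tails. By Lemma A.1, the deletions therefore affect the $k$-neighborhoods of a set of measure at most $\Xi c$.

**Lemma A.2.** *The realizing graphs can be chosen so that, after these deletions, every set $S$ of directed edges with $\mu(S)\le e^{-Ck}$ has the following properties.*

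*(a) The nodes on non-backtracking walks of length at most $2k+2$ between elements of $S$ have density at most $L(\mu(S)+c)$.*

*(b) For $j\le k$ and $M\ge1$, we have $\mu\big(B^j\mathbf 1_S;\,B^j\mathbf 1_S\ge M\big)\le Ld^j(\mu(S)/M+c)$.*

*Proof.* (a) Start from the endpoints of $S$. Repeatedly add a non-backtracking walk of length at most $2k+2$ that has both ends in the current subgraph and contains a new edge. Each addition increases the number of edges minus the number of nodes.

After $m=4|S|+\lceil\Lambda cn\rceil$ additions we would have a subgraph with $O(km)$ edges and excess at least $m/2$. The expected number of these is at most $C^{km}(Ckm/n)^{m/2}\le e^{-m}$. Summing over $m\ge\Lambda cn$ gives much less than $e^{-Ccn}$. So the graph can be chosen so that the process always stops earlier.

(b) We may assume $M>2$. Suppose $M'\ge M$ walks of length $j$ lead from $S$ to an edge $e$. Follow the heaviest branch backward from $e$ until the count falls below $M'/2$. On the way we meet a node that carries at least $M/2$ walks and has two branches carrying at least $M/(2k\Lambda)$ each.

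Keep each element of $S$ with probability $1\wedge k\Lambda/M$. With probability bounded below, that node then lies between two kept elements. By (a), such nodes have density at most $L(\mu(S)/M+c)$.

The distance $i$ from that node to $e$ satisfies $Ld^{j-i}\ge M$. So each node accounts for at most $Ld^j/M$ edges $e$, and
$$\mu(B^j\mathbf 1_S\ge M)\le Ld^jM^{-1}(\mu(S)/M+c).$$
Sum over dyadic values of $M$. ∎

Call a directed edge *bad* once $v>\theta^2$ or $\beta^*>\theta$.

**Lemma A.3.** *We have $\mu\big((v+\beta^{*2})\mathbf 1_{\rm bad}\big)\le\Xi c$. In particular, $\mu(\mathrm{bad})\le\Xi\rho^2$.*

*Proof.* **Step 1: a deterministic recursion.** On the honest tree $\mathcal T_{k,k}$, propagate the boundary messages inward by exact BP. A hint counts as an extra input with clock $2s_0$.

An interior message becomes a martingale if the subtree behind it is given an independent uniform root label. We define its clock under that law. Since $P$ is at most $q$ times that law, the conclusions of (M) hold for all messages outside probability $c$.

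Consider a node where an input $b$ moves while the other inputs combine to a posterior mean $z$. The output is
$$\lambda\,\frac{b+z+T(b,z)}{1+\langle b,z\rangle},\qquad T(b,z)=\mathbb E\big[x\langle x,b\rangle\langle x,z\rangle\big].$$
The predictive law of the symbol is reweighted by $(1+\langle b^{\rm new},z\rangle)/(1+\langle b,z\rangle)$. So the clock increment is multiplied by at most $\lambda^2(1+O(|z|))$ if $z$ is small, and by at most $C$ if $b$ is small.

Suppose at most one input has clock at least $y_0=\Lambda^{-13}$. We claim that the output clock is at most $(1+1/k)\lambda^2$ times the sum of the input clocks.

- If all input clocks are below $\Lambda^{-10}$, then (M) gives $|z|=O(\Lambda^{-3})$ throughout.
- Otherwise this holds whenever the largest input moves. The remaining inputs contribute at most $C\Lambda y_0$, which is a fraction $O(\Lambda^{-2})$ of the largest clock.

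Accordingly, put $u^0=Cv$. Let $\mathcal C_{h+1}$ be the set of edges with two inputs satisfying $u^h\ge y_0$; we call these *collisions*. Put $u^{h+1}=\Lambda^2$ on $\mathcal C_{h+1}$, and $u^{h+1}=(1+1/k)\lambda^2(Bu^h+2s_0)$ elsewhere. Then $u^h$ dominates the clocks at height $h$, and for $h\le k$,
$$u^h\le3\lambda^{2h}B^hu^0+3\Lambda^2\sum_{j<h}\lambda^{2j}B^j\mathbf 1_{\mathcal C_{h-j}}+Ls_0.\tag{4}$$
The observations on the tree include the central transcript. Convexity, Lemma A.1 and (H2) therefore give, for $y\ge Ls$,
$$\Phi(y)\le L\,\mu(u^k;\,u^k>y/L)+\Xi c.\tag{5}$$
We estimate the right side on the graphs of Lemma A.2.

**Step 2: collisions die out.** Let $\mathcal C=\bigcup_{h\le k}\mathcal C_h$. Any edge with $u^h\ge y_0$ has an edge with $v\ge1/L$ at distance $h$ behind it. By Lemma A.2(a) and (3), both $\mu(v\ge1/L)$ and $\mu(\mathcal C)$ are at most
$$\nu:=L(\Phi(1/L)+c).$$

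Let $\mathcal Z$ be the set of edges where, for some $h\in[l,k]$, the right side of (4) is at least $y_0$ even without the terms $j<l$. Split $u^0$ into dyadic levels and apply Lemma A.2(b). This gives $\mu(\mathcal Z)\le L\lambda^{2l}\nu+Lc$.

Outside $\mathcal Z$, an edge with $u^h\ge y_0$ and $h\ge l$ has an element of $\mathcal C_{h-j}$ at some distance $j<l$ behind it. Take a collision at height $h>k/2$, and apply this observation for $l$ generations, which is possible because $l^2=o(k)$. Behind each of its two inputs we find either an element of $\mathcal Z$ or $2^{l-1}$ distinct elements of $\mathcal C$.

Keep all of $\mathcal Z$, and keep each element of $\mathcal C$ with probability $2^{-l}$. With probability bounded below, the collision then lies between two kept elements. Lemma A.2(a) gives
$$\mu(\mathcal C_h)\le L(\lambda^{2l}+2^{-l})\nu+Lc\qquad(h>k/2).\tag{6}$$

**Step 3: iteration.** Let $\delta=e^{-\Lambda^{1/6}}$ and $y\ge se^{\Lambda^{0.6}}$. Since $\mu(v)\le Ls$, the level sets of $u^0$ above $y/L$ are small enough for Lemma A.2. Sufficiently low levels cannot lift (4) above $y/L$, because $\lambda^{2j}B^j1\le L$.

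For a set $S$ at level $y'$, Lemma A.2(b) bounds the mass of $y'\lambda^{2j}B^j\mathbf 1_S$ above $y/L$ by
$$L\,y'\mu(S)\min(1,\lambda^{2j}y'/y)+Lc.$$
Use this in (4), with $h=k$, for the levels of $u^0$ and for the collision terms with $j\ge k/2$. Use (6) for the other collision terms. Separating the levels below and above $Ly/\delta$, and using (3) and (5), we obtain
$$\Phi(y)\le\delta\,\Phi(y/L)+L\,\Phi(y/\delta)+\Xi c .$$

The function $\Phi$ is bounded and vanishes above a constant. Iterate the inequality, stopping each branch when its level exceeds that constant or when it has collected $C\Lambda^{5/6}$ factors $\delta$. Every branch has length $O(\Lambda^{5/6})$. For large $C$, the branches of the second kind contribute at most $\zeta^{100}$ in total.

Hence $\Phi(y)\le\Xi c$ for all $y\ge se^{\Lambda^{0.85}}$. The lemma now follows from (3). ∎

### A.4 Neighboring messages are nearly independent

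The density of the observations under $P$ relative to $P^0$ is
$$Z=\mathbb E_{\rm labels}\prod_{\rm boundary}\frac{\beta}{\psi}\prod_{\rm hints}(1+\langle b_0,X\rangle),$$
and each factor has mean one. Stop when the first boundary edge becomes bad. All other factors are then $1+O(\theta)$. So $|Z-1|\le L^{j+j'+1}\theta(\theta+\max\beta^*)=o(1)$, and Lemma A.3 gives
$$H(Q^{\rm obs},P^0)\le L^{j+j'}\,\Xi\rho\quad\text{on }\mathcal T_{j,j'}.\tag{7}$$

While $\beta$ is near $\psi$, the squared Hellinger distance between a kernel and its average is at most $C$ times the predictable clock increment. So (H2) also gives, up to any given round,
$$H^2(Q,\ \text{labels}\otimes P^0)\lessapprox\mu(v)+c+s_0.\tag{8}$$
Here the labels are independent of the observations given the tree.

Under $\mu^0$, the Doob martingale of a transcript function $f$ splits into three orthogonal parts: its initial value, its increments when the tail speaks, and its increments when the head speaks. Let $\iota(f)$ be the norm of the last part. Call $f$ *pure* if that part vanishes.

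If $|f|\le1$, then by (M) we may stop each part at size $L$, with negligible error. Under $P^0$, a product of pure functions on distinct boundary edges is a martingale. Its mean given the tree and the marks is therefore the product of the initial values. We call this the *product rule*.

**Closure.** Let $F(o\to i)$ be $\mathbf 1_{\deg o\le\Lambda}$ times a sum, over tuples of distinct $j\ne i$, of products of boundedly many functions $f_j$ with $|f_j|\le1$. The coefficients may be bounded functions of the feature of $o$. Then
$$\iota(F)\le L\max_j\iota(f_j)+\Xi\rho.\tag{9}$$

To see this, let $g$ be the stopped head part of $F$. On $\mathcal T_{1,0}$, it is a pure function of the box on the head side, with initial value zero. By the product rule, $g$ is $P^0$-orthogonal to $F$ once each $f_j$ is replaced by its pure part. By (7) and (H1),
$$\iota(F)^2\le(L\max_j\iota(f_j)+\Xi\rho)(\iota(F)+\Xi\rho),$$
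which gives (9).

**Contraction.** For $|f|\le1$,
$$\iota(B^kf)\le Ld^{k/2}\iota(f)+\Xi\rho.\tag{10}$$

By (9), the pure part of $f$ contributes at most $\Xi\rho$. Let $g$ be the head part of $f$, and let $g'$ be the head part of $B^kg$. Reversing walks gives $\mu(g'B^kg)=\mu(\check g\,B^k\check g')$.

The function $\check g'$ is pure with initial value zero. So the terms of $B^k\check g'$ are orthogonal under $P^0$ on $\mathcal T_{k,0}$, and
$$\|B^k\check g'\|^2\le C\mu(g'^2B^k1)+\Xi\rho^2\le Ld^k\|g'\|^2+\Xi\rho^2 .$$
With $\iota'=\iota(B^kg)$, we get $\iota'^2\le(\iota(f)+\Xi\rho)(Ld^{k/2}\iota'+\Xi\rho)$. This gives (10).

Put $\hat b=b\mathbf 1_{\text{not bad}}$ and $\xi=\hat b/\theta$.

**Lemma A.4.** *Up to round $t+1$, every monomial of degree at most $3$ in $\xi$ has $\iota\le\Xi\rho$. The initial value of $\xi$ has norm at most $\Xi\rho$.*

*Proof.* Let $\iota_p$ be the largest value of $\iota$ over rounds and over monomials of degree $p$.

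The message $b$, stopped when either direction of its edge becomes bad, is pure and starts at zero. At that stopping time $Z\ge\frac12$. By Lemma A.3, the stopped message is within $\Xi\rho\theta$ of $\hat b$ in $L^2(\mu^0)$. This settles the case $p=1$ and the last claim.

Let $z_i$ be the posterior mean of $X_o$ computed from the hint and from the messages $b_j^u$ with $j\ne i$. Consider the posterior of $(\sigma_o,\sigma_i)$ given the transcript at round $u+1$. Under $\mu'$ and under $P$ it is proportional, respectively, to
$$\beta^{u+1}_{i\to o}\,\beta^{u+1}_{o\to i}/\psi\qquad\text{and}\qquad\beta^{u+1}_{i\to o}\,(1+\langle z_i,X_o\rangle).$$
These two posteriors are within $L\sqrt c$ in $L^2$. Outside measure $\Xi c$, the factor $\beta_{i\to o}$ is close to $\psi$ and can be divided out. Hence
$$\delta_i:=b^{u+1}(o\to i)-\lambda z_i\qquad\text{satisfies}\qquad\|\delta_i\|\le\Xi\sqrt c.\tag{11}$$

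Expanding $z_i$, with the hint among the inputs, gives
$$\xi^{u+1}=\lambda\sum_j\xi^u_j+\lambda\theta\sum_{j<j'}T(\xi_j^u,\xi_{j'}^u)+O_{L^2}(\Xi\rho).$$
So a monomial of degree $p\in\{2,3\}$ satisfies $f^{u+1}=\lambda^pBf^u+r^u$ with $f^0=0$. By (9), $\iota(r^u)\le\Xi(\max_{p'<p}\iota_{p'}+\theta\iota_p+\rho)$.

Unroll $k$ steps and use (10). Since $|\lambda|^p\sqrt d\le|\lambda|$,
$$\iota_p\le L|\lambda|^k\iota_p+\Xi\Big(\max_{p'<p}\iota_{p'}+\theta\iota_p+\rho\Big).$$
The coefficients of $\iota_p$ on the right are $o(1)$, so $\iota_p\le\Xi\rho$. ∎

Thus the product rule applies to these monomials on all our trees, under $P^0$ or $Q$, with error $\lessapprox\rho$.

### A.5 Proof of Proposition 4.2

Let $w=(B/d)^K1$, write $w_i=w(i\to o)$, and define
$$U_t=\mu(\check w\,|b^t|^2).$$
We have $w\lessapprox1$. On the honest tree, $w$ is a normalized Galton–Watson generation size, outside a negligible event. So $\mathbb Ew=1$ up to a negligible error, and $\mathbb Ew^2\to d/(d-1)$. The product rule on $\mathcal T_{0,K}$ gives $U_u=V_u+o(s)$.

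**The martingale.** Call a step of the tail *active* if it comes after round $K+1$, the edge is not yet bad, and the predictable clock increment does not take the clock above $\theta^2$. Let $\tilde b$ be the sum over active steps of $\Delta b\,\mathbf 1_{|\Delta\beta|\le\theta}$, each term centered given the two labels and the past.

At an active step, the box kernel divided by its average is $1+O(|\Delta\beta|)$. So the total drift of $b$ is $O(\theta^2)$. The compensator of the discarded jumps is $O(\theta)$, and by Lemma A.3 their compensated sum has squared norm at most $\Xi c$. The first $K+1$ rounds contribute $\lessapprox c+s_0$ in squared norm. Therefore
$$|\tilde b|\le C\theta,\qquad\|\tilde b-b\|\lessapprox\sqrt{\rho s},\tag{12}$$
and the predictable variation of $\tilde b$ is at most $C\theta^2$. Define
$$N_t=\sum_j\langle\tilde b_j^t,\gamma_j\rangle,\qquad\gamma_j=\lambda\mathbf 1_{\deg o\le\Lambda}\sum_{i\ne j}w_i(X_i-\lambda X_o).$$
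This is a $P$-martingale in the filtration that contains all labels, and $|N_t|\lessapprox\sqrt s$.

By (8), we may compute $\mathbb E_PN_u^2$ up to $o(s)$ with the labels independent of the observations. Given $X_o$, the vectors $X_i-\lambda X_o$ are then independent and centered. Their covariance, averaged over $X_o$, is $(1-\lambda^2)I$. The product rule on $\mathcal T_{1,K}$ gives
$$\mathbb E_PN_u^2=\lambda^2(1-\lambda^2)\,\mathbb E_Q\sum_iw_i^2\Big|\sum_{j\ne i}\hat b_j^u\Big|^2+o(s)=\kappa(1-\lambda^2)\frac d{d-1}V_u+o(s).$$
The coefficient is $1+O(\varepsilon)$. This proves (2).

**Decomposition.** Take $z_i$ and $\delta_i$ from (11) with $u=t$. Put $G_i=|z_i|^2-s_0-\sum_{j\ne i}|b_j|^2$. Then
$$|b^{t+1}(o\to i)|^2=\lambda^2\Big(s_0+\sum_{j\ne i}|b_j|^2\Big)+\lambda^2G_i+2\langle\lambda z_i,\delta_i\rangle+|\delta_i|^2 .$$
Multiply by $w_i$, sum over $i$ and take $\mathbb E_Q$. The last term contributes $\lessapprox c$. We treat the other three in turn.

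**The linear term.** It equals $\kappa(s_0+U_t)+\kappa\mu(|b|^2\check g)+o(\rho s)$, where $g=Bw/d-w$. Since $g$ is a Galton–Watson martingale increment, Lemma A.1 gives $\|g\|\le Cd^{-K/2}$.

By Lemma A.3 we may replace $|b|^2$ by $|\hat b|^2$. By Lemma A.4 we may then replace it by its pure part $f$, where $|f|\le\Xi s$. The error is at most $\Xi\rho s\,d^{-K/2}=o(\rho s)$.

Let $f'$ be the value of the martingale $f$ at round $K+1$, by which time $g$ is known. Then $\mu^0((f-f')\check g)=0$. By (7) and (H1), changing $\mu^0$ to $\mu$ costs at most $\Xi\rho s\,d^{-K/2}$.

Finally, the product rule shows that $f'\check g$ has negligible $P^0$-mean on $\mathcal T_{0,K+1}$. By (8) at round $K+1$, its $Q$-mean is $\lessapprox s\sqrt{c+s_0}$, which is $o(\rho s)$. So the linear term is $\kappa(s_0+U_t)+o(\rho s)$.

**The nonlinear term.** Work on $\mathcal T_{1,K}$. Since $|G|\le L\sum|b_j|^2$, the event that some boundary edge is bad contributes $\lessapprox c$. On its complement $|wG|\lessapprox s$, so we may replace $Q$ by $P$, whose observations have density $Z$ relative to $P^0$.

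Expand $ZG$ to fourth order in the boundary messages and hints. The remainder is $\lessapprox\theta^5$.

The quadratic part is $2\sum_{j<j'}\langle b_j,b_{j'}\rangle$, which is a $P^0$-martingale. Stopping at the first bad edge shows that it contributes $\lessapprox\theta\,\mu((\beta^*+\theta)\mathbf 1_{\rm bad})\lessapprox c$.

By Lemma A.4, each term of degree three or four in which some input appears linearly contributes $\lessapprox\rho\theta^3$. Since $G$ vanishes when only one input is nonzero, the remaining terms are
$$\sum_{j<j'}\Big(|T(b_j,b_{j'})|^2-4\langle b_j,b_{j'}\rangle^2+2\langle b_j,b_{j'}\rangle^2\Big).$$
They come from the numerator of $z_i$, the denominator of $z_i$, and $Z$, respectively.

Pairs involving a hint contribute $O(ss_0)$. For the other pairs, the product rule and the Poisson number of inputs give the mean
$$\tfrac12\,\mathbb E\big[\langle x,x'\rangle(x^\top A_tx')^2\big]-\operatorname{tr}A_t^2=\Gamma(A_t),$$
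where $x'$ is an independent copy of $x$. So the nonlinear term is $\kappa\Gamma(A_t)+o(\rho s)$.

**The cross term.** Put $\hat z_i=z_i\mathbf 1_{|z_i|\le L\theta}$. Let $R_i$ be $\psi/\beta^{t+1}_{i\to o}$ evaluated at the true labels if $i\to o$ is not bad, and $0$ otherwise. Off bad edges, $R_i=1+O(\theta)$. So the cross term equals $2\mathbb E_Q(F-F')+o(\rho s)$, where
$$F=\sum_iw_iR_i\langle\lambda\hat z_i,X_i-\lambda z_i\rangle,\qquad F'=\sum_iw_iR_i\langle\lambda\hat z_i,X_i-b^{t+1}(o\to i)\rangle .$$
The factor $R_i$ cancels $\beta_{i\to o}$ in the two posteriors displayed before (11). Hence $\mathbb E_PF=0$, and the summand of $F'$ has $\mu'$-mean zero.

By (11) and (12), the summand of $F'$ equals $w_i\langle\tilde b^{t+1}(o\to i),X_i\rangle$ up to an $L^2$ error $\lessapprox\sqrt{\rho s}$. This approximation has mean zero under both $\mu$ and $\mu'$. Applying (H1) to the error gives $|\mathbb E_QF'|\lessapprox\sqrt{c\rho s}$.

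Up to an error of the same size,
$$F\approx N_t+\lambda^2\sum_j(Bw)(o\to j)\,\langle\tilde b_j^t,X_o\rangle .$$
The last sum consists of box martingales whose coefficients are known on their own edges by round $K+1$. It therefore has mean zero under both $P$ and $Q$. By (H1) again, $\mathbb E_QF=\mathbb E_QN_t+o(\rho s)$. This proves (1). ∎

### A.6 The lower bound on the exponent

**Lemma A.5.** *For $A\succeq0$ we have $\Gamma(A)\le\alpha(\operatorname{tr}A)^2$, with equality when $A$ is a multiple of $x_1x_1^\top$.*

*Proof.* Normalize $\operatorname{tr}A=1$ and put $Y_{aa'}=x_a^\top Ax_{a'}/q$. The matrix $Y$ has zero row sums, trace one, and $\|Y\|_F^2=\operatorname{tr}A^2$. Write its diagonal as $1/q+g$, and let $\Pi$ be the projection onto zero-sum vectors.

The matrices $\Pi$ and $\Pi\operatorname{diag}(g)\Pi$ are orthogonal, with squared norms $q-1$ and $(q-2)|g|^2/q$. Their inner products with $Y$ are $1$ and $|g|^2$. With $\tau=q|g|^2/(q-2)$, Bessel's inequality gives
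$$\tfrac1{q-1}+\tau\le\operatorname{tr}A^2\le1 .$$
Therefore
$$2\Gamma(A)=1+(q-2)\tau-3\operatorname{tr}A^2\le\frac{q-4}{q-1}+(q-5)\tau\le\frac{q-4+(q-5)(q-2)}{q-1}=2\alpha .$$
For $A\propto x_1x_1^\top$, all these inequalities are equalities. ∎

Take a system as in Lemma 4.1(a). We may assume that its cost is at most $\varepsilon^3/\alpha$. Apply Proposition 4.2 with $\zeta=\rho=s=\varepsilon$ and $s_0=0$.

The $Q$-posterior of $\sigma_o$ is within $O(\varepsilon^{3/2})$ in $L^2$ of the honest one. The honest one has squared deviation from uniform at most $L(V_r+c)$. So positive overlap forces $V_r\gg\varepsilon$.

While $V_t=O(\varepsilon)$, equation (1) and (H1) show that $U$ moves in steps of size $o(\varepsilon)$. Hence $U$ crosses $s_*$.

Fix $J$ and put $u_j=js_*/J$. Let $t_j$ be the first round with $U_{t_j+1}\ge u_j$. Then $U_{t_j}=u_j+o(\varepsilon)$ and $U_{t_j+1}\ge U_{t_j}$. So (1) and Lemma A.5 give
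$$2\,\mathbb E_QN_{t_j}\ge\varepsilon u_j-\alpha u_j^2-o(\varepsilon^2).$$
Put $\Psi=\frac\varepsilon{2J}\sum_{j\le J}N_{t_j}$. By (2), $\mathbb E_PN_{t_j}N_{t_{j'}}=u_j\wedge u_{j'}+o(\varepsilon)$. Up to relative errors $O(1/J)+o(1)$,
$$\mathbb E_Q\Psi\ge\frac{\varepsilon^3}{24\alpha},\qquad\mathbb E_P\Psi^2=\frac{\varepsilon^2}4\cdot\frac{s_*}3=\frac{\varepsilon^3}{24\alpha}.$$
Moreover $|\Psi|\lessapprox\varepsilon^{3/2}$, and $\Psi$ has $P$-mean zero given the initial star. The conditional entropy inequality and (H1) give
$$I_1(Q)\ge\mathbb E_Q\Psi-\mathbb E_{Q_0}\log\mathbb E_P[e^\Psi\mid\text{initial star}]\ge\big(1-O(1/J)-o(1)\big)\frac{\varepsilon^3}{48\alpha}.$$
Let $\varepsilon\to0$ and then $J\to\infty$. ∎

### A.7 The construction

Fix a small $\eta>0$ and put $\zeta=\varepsilon$. Use hints $b_0=\pm\sqrt{s_0}\,x_1/|x_1|$ with $s_0=\varepsilon^{10/3}$. Let $Q_0$ be $P_0$ conditioned on a degree bound so large that $\mathrm{KL}(Q_0\|P_0)\le\varepsilon^{10}$.

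**The tilt.** We build $Q$ one half-round at a time. The system so far determines the symbols about to be sent, and hence the next box kernel. Deliver symbols to $o$ independently over its edges $j$, from that kernel multiplied by
$$1+h\,\langle\Delta\tilde b_j,\ \gamma_j-\bar\gamma_j\rangle,\qquad\bar\gamma_j=\mathbb E_Q[\gamma_j\mid\sigma_o,\sigma_j,\text{ transcript of }j].$$
The perturbation is $o(1)$. Its mean over the symbol is zero, so this defines a probability law. Its mean given the labels and transcript of edge $j$ is also zero. So the received symbols have the same edge law as the sent ones, and $Q$ is a system.

The construction is invariant under permutations of the labels $2,\dots,q$. Every message is therefore parallel to $x_1$, and $\Gamma(A_t)=\alpha V_t^2$.

**The schedule.** Take $h=0$ and $s=\varepsilon^3$ until $U$ reaches $\varepsilon^3$. After that, start a new block whenever $U$ has grown by a factor $1+\eta$. A block starting at $U=u$ uses $s=u\wedge\varepsilon$ and
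$$h(u)=\Big(\frac{\varepsilon-2\alpha u}2+\eta\,\varepsilon^{4/3}u^{-1/3}\Big)\mathbf 1_{u<s_*}.$$
In all blocks we take $\rho=\varepsilon^{4/3}s^{-1/3}$.

The variation bound on $\tilde b$ and Doob's inequality for $\bar\gamma$ show that a block costs at most $L\rho^2\theta^2$. These bounds grow geometrically with $s$. So the hypotheses of Proposition 4.2 hold at every round while $U=O(\varepsilon)$.

**One block.** Consider an initial segment of a block, over which $U$ increases by $\Delta U$. The predictable $P$-variation of $N$ is $\lessapprox s$. By (2) and (H1), its increase over the segment has $Q$-mean $\Delta U+o(s)$.

By (8) and Doob's inequality, $\mathbb E_Q\sum_j\sup|\bar\gamma_j|^2\lessapprox s$, so $\bar\gamma$ is negligible here. The segment therefore:

- adds $h(\Delta U+o(s))$ to $\mathbb E_QN$;
- adds $\frac12h^2(\Delta U+o(s))$ to the cost.

In later blocks, $\tilde b$ and $N$ are defined with a larger $\theta$. By Lemma A.3, this changes their increments over the present block by $\lessapprox c$ in total squared norm. So the first formula remains valid for the later versions of $N$.

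**Progress.** While $U<\varepsilon^3$ we have $\rho s=s_0$, and (1) gives $U_{t+1}-U_t\ge s_0/2$.

Now fix a large $M$ and let $U_t=u\in[\varepsilon^3,M\varepsilon]$. Since $h$ is nonincreasing, summing over blocks gives
$$\mathbb E_QN_t\ge\int_{\varepsilon^3}^uh-o(\rho s).$$
For small $\eta$ we also have $\kappa s_0\ge2\int_0^{\varepsilon^3}h$. By (1),
$$U_{t+1}-U_t\ge-\varepsilon u+\alpha u^2+2\int_0^uh-o(\rho s)\ge3\eta\,\varepsilon^{4/3}(u\wedge s_*)^{2/3}-o(\rho s)>0 .$$
So $U$ reaches $M\varepsilon$ in finitely many rounds, and
$$I_1(Q)\le(1+O(\eta)+o(1))\,\frac12\int_0^{s_*}h^2=(1+O(\eta)+o(1))\,\frac{\varepsilon^3}{48\alpha}.$$

**Escape.** Continue with honest rounds. Suppose $V_t\in[s/2,3s]$ with $s\ge M\varepsilon/2$, and apply Proposition 4.2 afresh with $\zeta=\rho=s$. By (H1) and (2), $|\mathbb E_QN_t|\le C\varepsilon^{3/2}\sqrt s$.

If $M$ is large and $s$ is below a constant $s_1(q,\lambda)$, then (1) gives $U_{t+1}-U_t\ge\alpha s^2/8$. Together with (2), this carries $V$ from $s$ to $2s$. Repeating, we reach $V_t\asymp s_1$ after finitely many rounds.

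At that round, the honest posterior mean of $X_o$ is $\sum_j\hat b_j$ up to $o(\sqrt{s_1})$ in $L^2$. By the product rule, its second moment is of order $s_1$. The $Q$-posterior differs from the honest one by $O(\varepsilon^{3/2})$. So its most likely label has overlap at least $2\omega_0$, for some $\omega_0(q,\lambda)>0$.

**Removing the hints.** Regard $Q$ as a system for the model of Section 2, in which the hints are independent fair bits. This leaves $I_1$ unchanged and makes $I_0=O(s_0)=o(\varepsilon^3)$. By Lemma 4.1(b), the fixed rule above achieves overlap $\omega_0$ with probability at least
$$\exp\Big(-n\,(1+O(\eta)+o(1))\,\frac{\varepsilon^3}{48\alpha}-o(n)\Big).$$

The rule only needs to distinguish finitely many featured trees of bounded depth. A line graph network computes it by keeping, on each directed edge, a one-hot code of the tree behind that edge. Each code is a function of the features and of the non-backtracking sum of the previous codes, and ReLU layers realize any function on a finite set. Letting $\eta\to0$ completes the proof of Theorem 5.1. ∎

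## B Background

We write $H^2(P,Q)=1-\sum\sqrt{PQ}$, which is at most $\mathrm{KL}(Q\|P)$. The *entropy inequality* is $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$.

**(H1)** For $|f|\le1$, the Cauchy–Schwarz and triangle inequalities give
$$|\mathbb E_Pf-\mathbb E_Qf|\le CH\big(\|f\|_{L^2(P)}+\|f\|_{L^2(Q)}\big),\qquad\|f\|_{L^2(Q)}\le\|f\|_{L^2(P)}+CH .$$

**(H2)** Let $P$ and $Q$ be laws of a finite sequence. Let $h_t$ be the squared Hellinger distance between their conditional laws at step $t$, and put $F=\frac12\wedge\sum_th_t$. Then
$$H^2(P,Q)\asymp\mathbb E_PF,$$
with universal constants. In particular, the posteriors under two joint laws differ by $O(H)$ in $L^2$.

This is a discrete form of the Hellinger process bounds of Jacod & Shiryaev (2003), and we include the short proof. Let $R$ be the law with kernels $\sqrt{P_tQ_t}/(1-h_t)$. Then $\sqrt{PQ}=R\prod_t(1-h_t)$, so $H^2\asymp\mathbb E_RF$.

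The identity $P+Q=2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2$ gives $\mathbb E_PF+\mathbb E_QF\le CH^2$. Conversely, stop just before $\sum h_t$ exceeds $\frac12$. The stopped sequence determines $F$ and satisfies $R\le2\sqrt{PQ}$. Hence
$$H^2\le C\sqrt{\mathbb E_PF\,\mathbb E_QF}\le CH\sqrt{\mathbb E_PF}.$$

**(M)** The *clock* of a martingale $M$ is the sum of its squared increments plus the sum of their conditional expectations. For real $M$ and every real $u$, the process $\exp\big(u(M-M_0)-\frac{u^2}2\,\mathrm{clock}\big)$ is a supermartingale (Bercu & Touati, 2008).

If $|M|\le C$, the clock has bounded jumps and bounded conditional expected remainder, so it has an exponential tail. A union bound over coordinates and over dyadic values of the clock then shows that, outside probability $\zeta^{100}$,
$$\mathrm{clock}\le\Lambda^2,\qquad\sup|M-M_0|^2\le\Lambda^2\,\mathrm{clock}+c .$$
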